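# Inverting the empirical covariance operator of an affine stochastic delay differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** One trajectory of a stationary affine stochastic delay differential equation with maximal delay $r$ is observed up to time $T$. We ask when its empirical covariance operator $Q_T$ can be inverted without regularization. In the scalar case, $Q_T$ is almost surely injective on measures if $T\ge r$, and it has an infinite-dimensional kernel of smooth functions if $T<r$. At $T=r$ the mean of the inverse is infinite. For $T>r$ the inverse of $T^{-1}Q_T$, as a quadratic form, has moments of all orders. It approximates the inverse of the true covariance operator with relative bias $O(T^{-1})$ and relative error $O(T^{-1/2})$ in every direction. For systems, and for weights with restricted supports, the threshold is the total Lebesgue measure of the supports. As an application, a weight function driven by the trajectory can be estimated at the minimax rate $(T/\varepsilon^2)^{-s/(2s+3)}$ above the threshold, and not at all below it.

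*Keywords:* Brascamp–Lieb inequality; covariance operator; ill-posed inverse problem; minimax rates; uncertainty principle

## 1. Introduction

### 1.1. The model

Let $X$ be the stationary solution of the affine stochastic delay differential equation

$$\mathrm dX(t)=\Big(\int_{-r}^0 \mathrm da(u)\,X(t+u)\Big)\mathrm dt+\mathrm dW(t).\tag{1.1}$$

Here $W$ is a Brownian motion in $\mathbb R^d$ and $a$ is a $d\times d$ matrix of finite signed measures. A vector $\mu=(\mu_1,\dots,\mu_d)$ of finite signed measures on $[-r,0]$ generates along the trajectory the drift

$$A\mu(t):=\sum_{j=1}^d\int_{-r}^0X_j(t+u)\,\mathrm d\mu_j(u).$$

The empirical and the true covariance operator are

$$Q_T\mu(u):=\int_0^TX(t+u)A\mu(t)\,\mathrm dt,\qquad Q_a\mu(u):=\mathbb E[X(u)A\mu(0)].$$

In particular, $\langle Q_T\mu,\mu\rangle=\int_0^T(A\mu(t))^2\mathrm dt$.

For $d=1$, the log-likelihood of the weight $a$ is a linear term minus $\frac12\langle Q_Ta,a\rangle$, so $Q_T$ is the observed information. Reiss (2005) determines the mapping properties of $Q_a$ and bases an adaptive estimator on them. He remarks that $Q_T$ itself may fail to be invertible, and he inverts a smoothed substitute.

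### 1.2. The question

When is $Q_T$ invertible, and how large is its inverse? The empirical covariance operator of finitely many independent curves has finite rank, so the question does not arise there. Here a single path supplies a continuum of overlapping segments.

The answer resembles the behaviour of a Wishart matrix, with $T$ in place of the sample size and $r$ in place of the dimension. For $d=1$ there are three regimes.

- If $T<r$, then almost surely the kernel of $Q_T$ contains an infinite-dimensional space of smooth functions.
- If $T=r$, then almost surely $Q_T$ is injective on measures, but its inverse has infinite mean.
- If $T\ge T_0>r$, then in the sense of quadratic forms
$$Q_a^{-1}\le\mathbb E\big[(T^{-1}Q_T)^{-1}\big]\le(1+C/T)\,Q_a^{-1}.$$

The threshold comes from an exact uncertainty principle, valid in every dimension. Almost surely, for all $\mu\neq0$ simultaneously, an open set on which $A\mu$ vanishes has Lebesgue measure at most $\sum_j|\operatorname{supp}\mu_j|$. Conversely, whenever the permitted supports are open and have larger total measure than a given compact set of times, some smooth $\mu\ne0$ makes $A\mu$ vanish on that set.

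### 1.3. Related approaches

For the injectivity and the smoothing properties of the deterministic operator $Q_a$, see Gushchin and Küchler (2003) and Reiss (2005). Reiss (2002) inverts finite-dimensional Galerkin sections of $Q_T$ as $T\to\infty$. We know of no earlier result on the inverse of the full operator at a finite time.

In discrete time, $Q_T$ corresponds to the Gram matrix of a random Toeplitz matrix. Concentration arguments, as in Djehiche *et al.* (2021), control its inverse when the sample size exceeds the number of lags by logarithmic factors. Onatski and Kargin (2024) show that the smallest normalized eigenvalue tends to zero when the two are proportional. Our operator contains arbitrarily fine discretizations, all with the same ratio $T/r$, so a bound $Q_T\ge cQ_a$ is not to be expected. We bound $Q_T$ from below by a *random Fourier multiplier* instead.

Counting dimensions by Lebesgue measure is familiar from Landau (1967), whose trace argument we use. A finite uncertainty principle of the same additive kind is due to Tao (2005). Our proof also uses Szegő's lower bound for Toeplitz determinants (Grenander and Szegő 1958) and the geometric Brascamp–Lieb inequality of Ball (1989). The critical case follows the idea of spectral averaging; compare Simon and Wolff (1986). The estimator in Section 4 is a wavelet–vaguelette estimator in the sense of Donoho (1995), with random vaguelettes.

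### 1.4. Structure and notation

Section 2 states the multiplier bound, Section 3 the results on $Q_T$, and Section 4 the application to estimation. The corresponding proofs are in Sections 5, 6 and 7. The Appendix collects standard tools.

Lebesgue measure is denoted by $|\cdot|$. For a tuple $K=(K_j)$ of sets we put $|K|:=\sum_j|K_j|$. If the $K_j$ are compact, $M_K$ is the space of tuples of finite signed measures with $\operatorname{supp}\mu_j\subset K_j$. We write

$$\langle\psi,\mu\rangle:=\sum_j\int\psi_j\,\mathrm d\mu_j,\qquad \hat\mu(\xi):=\int e^{\mathrm i\xi u}\mathrm d\mu(u),\qquad \bar{\mathrm d}\xi:=\frac{\mathrm d\xi}{2\pi},\qquad\langle\xi\rangle:=1+|\xi|.$$

The norm of $H^s=H^s(\mathbb R)$, also for vector-valued functions, is given by $\|f\|_{H^s}^2:=\int|\hat f|^2\langle\xi\rangle^{2s}\bar{\mathrm d}\xi$. For a random variable, $\|\cdot\|_m$ is the $L^m(\mathbb P)$-norm. The symbols $\lesssim$ and $\sim$ denote one-sided and two-sided bounds up to deterministic constants.

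## 2. Convolution with a Brownian path

We assume throughout that $\chi_a(\lambda):=\lambda\,\mathrm{Id}-\int e^{\lambda u}\mathrm da(u)$ is invertible for $\operatorname{Re}\lambda\ge0$. Then (1.1) has a stationary centred Gaussian solution on $\mathbb R$ with spectral density $\chi_a(\mathrm i\xi)^{-1}(\chi_a(\mathrm i\xi)^{-1})^*$; see Mohammed and Scheutzow (1990) and Gushchin and Küchler (2000). This density is bounded above and below by positive multiples of $\langle\xi\rangle^{-2}\mathrm{Id}$. Hence

$$\langle Q_a\mu,\mu\rangle\sim\|\mu\|^2_{H^{-1}}.\tag{2.1}$$

**Lemma 2.1.** *On every compact interval, the law of $X$ is equivalent to the law of a Brownian motion in $\mathbb R^d$ with an independent standard normal starting value. The density with respect to the latter law lies in $L^{1+\delta}$ for some $\delta>0$.*

We need estimates for $A$ and for its transpose, so we choose a setting that contains both. Let $B_{ij}$, $1\le i\le q$, $1\le j\le p$, be independent two-sided Brownian motions, to which arbitrary starting values may be added. Let $K_1,\dots,K_p\subset\mathbb R$ be compact, and let $I_1,\dots,I_q\subset\mathbb R$ be bounded and open. Define

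$$(\mathcal B\mu)_i(t):=\sum_j\int B_{ij}(t+u)\,\mathrm d\mu_j(u),\qquad \|\mathcal B\mu\|_I^2:=\sum_i\int_{I_i}(\mathcal B\mu)_i(t)^2\,\mathrm dt.$$

**Theorem 2.2.** *Suppose that $|K|<|I|$. There is a positive continuous random function $Z$, determined by the paths $B_{ij}$ on $I_i+K_j$, such that almost surely*

$$\int\frac{|\hat\mu(\xi)|^2}{\langle\xi\rangle^2Z(\xi)}\,\bar{\mathrm d}\xi\le\|\mathcal B\mu\|_I^2\qquad\text{for all }\mu\in M_K.\tag{2.2}$$

*It satisfies $Z(\xi)\le Z(0)\langle\xi\rangle^2$ and $\sup_\xi\|Z(\xi)\|_m<\infty$ for every $m\ge1$.*

**Corollary 2.3.** *Under the same assumption, almost surely, for all $\psi\in H^1$ and $\mu\in M_K$,*

$$2\langle\psi,\mu\rangle-\|\mathcal B\mu\|_I^2\le\int|\hat\psi(\xi)|^2\langle\xi\rangle^2Z(\xi)\,\bar{\mathrm d}\xi.\tag{2.3}$$

*Whenever the right-hand side is finite, in particular for all $\psi\in H^2$, there are $h_i\in L^2(I_i)$ with*

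$$\sum_i\int_{I_i}B_{ij}(t+u)h_i(t)\,\mathrm dt=\psi_j(u)\qquad\text{for all } u\in K_j,\ 1\le j\le p.$$

By Lemma 2.1 and Hölder's inequality, both results remain true for $(p,q)=(d,1)$ and $(p,q)=(1,d)$ when the Brownian motions are replaced by the components of $X$.

## 3. Inversion of the empirical covariance operator

### 3.1. The general idea

Both covariance operators are compact, so we treat their inverses as quadratic forms. Fix compact sets $K_1,\dots,K_d\subset[-r,0]$. The unrestricted model corresponds to $K_j=[-r,0]$, with $|K|=dr$.

**Definition 3.1.** *For $\psi\in H^1$ with values in $\mathbb R^d$, set*

$$J_T(\psi):=\sup_{\mu\in M_K}\big\{2\langle\psi,\mu\rangle-T^{-1}\langle Q_T\mu,\mu\rangle\big\},\qquad J_a(\psi):=\sup_{\mu\in M_K}\big\{2\langle\psi,\mu\rangle-\langle Q_a\mu,\mu\rangle\big\}.$$

These are the forms $\langle(T^{-1}Q_T)^{-1}\psi,\psi\rangle$ and $\langle Q_a^{-1}\psi,\psi\rangle$ for the operators restricted to $K$. The suprema may be taken over a fixed countable set of finitely supported measures, so $J_T(\psi)$ is measurable. The Riesz representation theorem gives

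$$T^{-1}J_T(\psi)=\min\Big\{\|h\|^2_{L^2([0,T])}:\int_0^TX_j(t+u)h(t)\,\mathrm dt=\psi_j(u)\text{ for all }j,\ u\in K_j\Big\},\tag{3.1}$$

with $\min\emptyset=\infty$. In the same way, (2.1) gives

$$J_a(\psi)\sim\min\{\|\tilde\psi\|^2_{H^1}:\tilde\psi_j=\psi_j\text{ on }K_j\text{ for all }j\}.\tag{3.2}$$

The linear system in (3.1) has unknowns indexed by a set of measure $T$ and equations indexed by a set of measure $|K|$. We show that comparing these two numbers decides whether it can be solved.

### 3.2. Results

**Theorem 3.1.** *Outside one null set, the following statements hold.*

*(i) If $\mu\ne0$ and $A\mu$ vanishes on an open set $I\subset\mathbb R$, then*

$$|I|\le\sum_{j=1}^d|\operatorname{supp}\mu_j|.$$

*(ii) Let $I\subset\mathbb R$ be compact and let $U_1,\dots,U_d\subset(-r,0)$ be open with $|I|<\sum_j|U_j|$. Then the functions $g\in\prod_jC_c^\infty(U_j)$ with $Ag=0$ on $I$ form an infinite-dimensional space.*

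*In particular, $Q_T$ is injective for all $T>dr$ and has an infinite-dimensional kernel for all $T<dr$.*

Above the threshold, the unregularized inverse converges at the parametric rate.

**Theorem 3.2.** *Let $T_0>|K|$ and $m\ge1$. There is a constant $C$ such that, for all $T\ge T_0$ and all $\psi\in H^1$,*

$$J_a(\psi)\le\mathbb E[J_T(\psi)]\le\Big(1+\frac CT\Big)J_a(\psi),\qquad\|J_T(\psi)-J_a(\psi)\|_m\le\frac C{\sqrt T}\,J_a(\psi).$$

For the scalar equation we can also decide the critical case.

**Theorem 3.3.** *Let $d=1$, $K=[-r,0]$ and $T=r$. Then $Q_r$ is almost surely injective on the finite signed measures. However, the functions $e_\lambda(u):=e^{\lambda(u+r/2)}$, $u\in[-r,0]$, satisfy*

$$\int_0^1\mathbb E[J_r(e_\lambda)]\,\mathrm d\lambda=\infty.$$

*Consequently, there is no $s$ for which a bound $\mathbb E[J_r(\psi)]\lesssim\|\psi\|_{H^s}^2$ holds.*

### 3.3. Discussion

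For $n$ independent $N(0,\Sigma)$ vectors in $\mathbb R^k$ with $\Sigma$ invertible, the sample covariance matrix is almost surely invertible exactly when $n\ge k$. Its inverse has infinite mean at $n=k$, and mean $n(n-k-1)^{-1}\Sigma^{-1}$ for $n\ge k+2$ (Muirhead 1982). Theorems 3.1–3.3 recover these three features in infinite dimensions.

In the scalar model, the log-likelihood is almost surely strictly concave on all measures if and only if $T\ge r$. For such $T$ it has at most one maximizer over any convex class of weights. We make no claim that an unrestricted maximizer exists.

Theorem 3.1(i) requires no knowledge of the support, and $\mu$ may depend on the trajectory. For instance, two weights whose supports are Lebesgue null sets coincide as soon as they generate the same drift on some time interval, however short. Theorem 3.2, in contrast, concerns a deterministic $\psi$. Its constant does not depend on $\psi$, but there is no supremum over $\psi$ inside the expectation.

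The equality case $T=|K|$ remains open for $d\ge2$ and for general supports. Our argument at $T=r$ uses a symmetry that is absent there.

## 4. Estimation from a short record

Add to (1.1) a component that is driven by $X$ and has a small noise level:

$$\mathrm dY(t)=\Big(\sum_{j=1}^d\int_{-r}^0X_j(t+u)g_j(u)\,\mathrm du\Big)\mathrm dt+\varepsilon\,\mathrm d\tilde W(t),\qquad Y(0)=0.$$

The Brownian motion $\tilde W$ is independent of $X$. We observe $X$ on $[-r,T]$ and $Y$ on $[0,T]$. For $s,S>0$, let $G$ be the closed ball of radius $S$ in the Sobolev space $W^{s,2}([-r,0])^d$. Define the minimax risk

$$\mathcal R(T,\varepsilon):=\inf_{\hat g}\sup_{g\in G}\mathbb E_g\big[\|\hat g-g\|^2_{L^2}\big]^{1/2}.$$

**Theorem 4.1.**

*(i) Let $T_0>dr$. Uniformly over $T\ge T_0$ and $0<\varepsilon^2\le T$,*

$$\mathcal R(T,\varepsilon)\sim(T/\varepsilon^2)^{-s/(2s+3)}.$$

*(ii) If $d=1$, then $\mathcal R(r,\varepsilon)\to0$ as $\varepsilon\to0$.*

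*(iii) If $T<dr$, then $\inf_{\varepsilon\ge0}\mathcal R(T,\varepsilon)>0$.*

Reiss (2002; 2005) found the exponent $s/(2s+3)$ in the long-time limit, where ergodicity allows $T^{-1}Q_T$ to be replaced by $Q_a$. In the present experiment the same exponent holds at every fixed time above the threshold, without a logarithmic loss. We do not know the rate in case (ii).

## 5. Proof of the multiplier bound

### 5.1. Proof of Lemma 2.1

Condition on the past up to the left end-point of the interval. The drift in (1.1) is square integrable along every continuous path. By Girsanov's theorem for processes of diffusion type (Liptser and Shiryaev 2001, Section 7.2), the conditional law is therefore equivalent to that of a Brownian motion with the same starting value. The starting value has a non-degenerate normal law, so equivalence follows.

Both laws are centred Gaussian. By the Feldman–Hájek theorem, in suitable coordinates they are $\bigotimes_kN(0,1+\lambda_k)$ and $\bigotimes_kN(0,1)$, with $\lambda_k>-1$ and $\sum_k\lambda_k^2<\infty$. The moment of order $1+\delta$ of the density equals

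$$\prod_k(1+\lambda_k)^{-\delta/2}(1-\delta\lambda_k)^{-1/2},$$

which is finite if $\delta\sup_k\lambda_k<1$. □

### 5.2. Three estimates for a logarithmic integral

We now work in the setting of Theorem 2.2 and discard empty sets $K_j$. For $\eta>0$ put

$$K_j':=K_j+[0,\eta],\qquad I_i':=\{t:t+[0,\eta]\subset I_i\}.$$

Since the $K_j$ are compact and the $I_i$ are open, we can fix $\eta$ so small that

$$\kappa:=|K'|<|I'|=:\tau.$$

Let $L$ be the real Hilbert space $\bigoplus_jL^2(K_j')$. Its elements are extended by zero to $\mathbb R$, and smoothness refers to this extension. The norms of $L$ and of $\bigoplus_iL^2(I_i')$ are both written $\|\cdot\|$.

For smooth $g\in L$ define

$$(\mathcal Dg)_i(t):=-\sum_j\int B_{ij}(t+u)g_j'(u)\,\mathrm du,\qquad t\in I_i'.$$

This is a convolution with white noise. The components of $\mathcal Dg$ are restrictions of independent centred stationary Gaussian processes with spectral density $|\hat g|^2=\sum_j|\hat g_j|^2$. In particular, $\mathbb E\|\mathcal Dg\|^2=\tau\|g\|^2$.

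For $\ell\ge1$ write $\epsilon:=e^{-\ell}$ and

$$F(g):=\int\log\big(1+\epsilon^{-2}|\hat g(\xi)|^2\big)\,\bar{\mathrm d}\xi.$$

In the next lemma, the small-ball probability supplies the exponent $\tau F/2$. Only $\kappa F/2$ of it is needed to integrate over $g$, and the remainder is at least of order $\ell^2$.

**Lemma 5.1.** *There are $c,C>0$ such that the following holds for all sufficiently large $\ell$.*

*(i) For smooth $g\in L$, $\ \mathbb P(\|\mathcal Dg\|\le3\epsilon)\le e^{9/2}\exp(-\tau F(g)/2)$.*

*(ii) For every subspace $E\subset L$ of finite dimension $D\ge1$,*

$$\int_{\{g\in E:\|g\|\le2\}}\exp(-\kappa F(g)/2)\,\mathrm dg\le(C\epsilon\ell)^D.$$

*(iii) If $g\in L$ and $\|g\|\ge\frac12$, then $F(g)\ge c\ell^2$.*

*Proof.* (i) Let $(v_k)$ be an orthonormal basis of $L^2(I_i')$ consisting of eigenfunctions of the covariance operator of $(\mathcal Dg)_i$. The eigenvalues are $c_k=\int|\hat g|^2|\hat v_k|^2\bar{\mathrm d}\xi$. Each $|\hat v_k|^2\bar{\mathrm d}\xi$ is a probability measure, and $\sum_k|\hat v_k(\xi)|^2=|I_i'|$ by Parseval's identity. Jensen's inequality gives

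$$\sum_k\log(1+\epsilon^{-2}c_k)\ge|I_i'|\,F(g).$$

By independence of the components,

$$\mathbb E\exp\big(-\|\mathcal Dg\|^2/(2\epsilon^2)\big)\le\exp(-\tau F(g)/2).$$

Markov's inequality proves (i).

(ii) For fixed $j$ and $\xi$, the quadratic form $g\mapsto|\hat g_j(\xi)|^2$ on $L$ is non-negative, has rank at most two, and has trace $|K_j'|$. Its restriction to $E$ can therefore be written as

$$|\hat g_j(\xi)|^2=|K_j'|\big(\alpha\langle g,v\rangle^2+\alpha'\langle g,v'\rangle^2\big).$$

Here $v,v'$ are unit vectors in $E$, $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le1$, all chosen measurably in $\xi$.

Put $\Phi(x):=\log(1+\eta x^2/\epsilon^2)$. Since $|K_j'|\ge\eta$ and the logarithm is concave,

$$\log\big(1+\epsilon^{-2}|\hat g(\xi)|^2\big)\ge\alpha\,\Phi(\langle g,v\rangle)+\alpha'\,\Phi(\langle g,v'\rangle).$$

Consider the following measure on the unit sphere of $E$:

$$\nu:=\sum_j|K_j'|\int(\alpha\delta_v+\alpha'\delta_{v'})\,\bar{\mathrm d}\xi.$$

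The last inequality gives $\kappa F(g)\ge\int\Phi(\langle g,v\rangle)\,\mathrm d\nu(v)$. Plancherel's identity gives $\int\langle g,v\rangle^2\mathrm d\nu(v)=\|g\|^2$ on $E$. By Lemma A.1, the integral in (ii) is at most the $D$th power of

$$\int_{-2}^2(1+\eta x^2/\epsilon^2)^{-1/2}\,\mathrm dx\lesssim\epsilon\ell.$$

(iii) After a common translation, all $K_j'$ lie in $[0,b]$ for some $b$. The function $\Gamma:=\hat g/\epsilon$ is then bounded and holomorphic in the upper half-plane, and continuous up to the boundary. The bounded subharmonic function $\log(1+|\Gamma|^2)$ is dominated by the Poisson integral $u$ of its boundary values. For $y>0$,

$$\int u(\xi+\mathrm iy)\,\bar{\mathrm d}\xi=F(g),\qquad 0\le u(\xi+\mathrm iy)\le2F(g)/y.$$

Since $|\Gamma|^2\le e^u-1\le ue^u$, Plancherel's identity yields

$$\tfrac14e^{2\ell-2by}\le\int|\Gamma(\xi+\mathrm iy)|^2\,\bar{\mathrm d}\xi\le F(g)\,e^{2F(g)/y}.$$

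Take $y=\ell/(2b)$. If $F(g)<\ell^2/(8b)$, we obtain $e^{\ell/2}\le\ell^2/(2b)$, which is false for large $\ell$. □

### 5.3. Functions concentrated near one frequency

Put $w(x):=\exp(2|x|^{2/3})$. For $\theta\ge0$, let $\mathcal G_\theta$ be the Hilbert space of $g\in L$ with

$$\|g\|_{\mathcal G_\theta}^2:=\int|\hat g(\xi)|^2\,w(|\xi|-\theta)\,\bar{\mathrm d}\xi<\infty.$$

Its elements are smooth, and $\mathcal D$ is bounded on $\mathcal G_\theta$ for all continuous paths. Given $R\ge1$, set

$$\sigma_\theta:=\inf\{\|\mathcal Dg\|:\|g\|=1,\ \|g\|_{\mathcal G_\theta}\le R\}.$$

This is an upper semicontinuous, hence measurable, function of the paths.

**Proposition 5.2.** *For every $R$ there are $c,C>0$ such that*

$$\mathbb P(\sigma_\theta<e^{-\ell})\le Ce^{-c\ell^2}\qquad\text{for all }\theta\ge0,\ \ell\ge1.$$

*Proof.* All constants are independent of $\theta$, and we may assume that $\ell$ is large.

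*Reduction to a finite-dimensional space.* For $\rho>0$, let $\Omega:=\{\xi:||\xi|-\theta|\le\rho\}$. The quadratic form $\int_\Omega|\hat g|^2\bar{\mathrm d}\xi$ on $L$ has trace at most $2\kappa\rho/\pi$. It thus has at most $4\kappa\rho/\pi$ eigenvalues above $\frac12$. If $g\in\mathcal G_\theta$ is orthogonal to the corresponding eigenvectors, then

$$\|g\|^2\le2\int_{\mathbb R\setminus\Omega}|\hat g|^2\,\bar{\mathrm d}\xi\le2w(\rho)^{-1}\|g\|^2_{\mathcal G_\theta}.$$

By the min–max principle, the embedding $\mathcal G_\theta\to L$ is compact and its singular values satisfy $s_k\lesssim\exp(-ck^{2/3})$.

Choose $(e_k)$ orthonormal in $L$ such that $(s_ke_k)$ is an orthonormal basis of $\mathcal G_\theta$. There is an integer $D\sim\ell^{3/2}$ with $\sum_{k>D}s_k^2\le\epsilon^4$. Put $E:=\operatorname{span}(e_1,\dots,e_D)$ and

$$N_1^2:=\sum_{k\le D}\|\mathcal De_k\|^2,\qquad N_2^2:=\sum_{k>D}s_k^2\|\mathcal De_k\|^2.$$

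These are squared norms of centred Gaussian vectors, with means $\tau D$ and at most $\tau\epsilon^4$. Let $\Lambda:=\ell\sqrt{\tau D}$. By (A.1), the event

$$\mathcal E:=\{N_1\le\Lambda,\ N_2\le\ell\sqrt\tau\,\epsilon^2\}$$

has probability at least $1-3e^{-\ell^2/4}$.

*Comparison of volumes.* Suppose that $\mathcal E$ occurs and $\sigma_\theta<\epsilon$. Pick $g$ with $\|g\|=1$, $\|g\|_{\mathcal G_\theta}\le R$ and $\|\mathcal Dg\|<\epsilon$. Its projection $g_0$ onto $E$ satisfies

$$\|g-g_0\|\le R\epsilon^2,\qquad\|\mathcal D(g-g_0)\|\le RN_2\le\epsilon.$$

Hence the ball in $E$ of radius $\epsilon/\Lambda$ around $g_0$ lies in the random set

$$\{f\in E:\tfrac12\le\|f\|\le2,\ \|\mathcal Df\|\le3\epsilon\}.$$

The ball contains a cube of volume $(2\epsilon/(\Lambda\sqrt D))^D$. By Fubini's theorem and the three parts of Lemma 5.1, the expected volume of the random set is at most

$$e^{9/2}\exp\big(-c(\tau-\kappa)\ell^2/2\big)\,(C\epsilon\ell)^D.$$

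The powers of $\epsilon$ cancel, and Markov's inequality gives

$$\mathbb P(\mathcal E\cap\{\sigma_\theta<\epsilon\})\le e^{9/2}\big(C\ell\Lambda\sqrt D\big)^D\exp\big(-c(\tau-\kappa)\ell^2/2\big).$$

The factor in front of the exponential is $\exp(O(\ell^{3/2}\log\ell))$. This proves the claim. □

### 5.4. Proof of Theorem 2.2

Choose a real smooth function $\varphi\ne0$, supported in $[0,\eta]$, with $|\hat\varphi(x)|\lesssim\exp(-c|x|^{3/4})$. One example is the infinite convolution of the uniform densities on $[0,c'n^{-4/3}]$, $n\ge1$, for small $c'$. Put

$$c_1:=\int|\hat\varphi(x)|^2\langle x\rangle^{-4}\mathrm dx,\qquad c_2:=\int|\hat\varphi(x)|^2w(x)\langle x\rangle^4\mathrm dx,\qquad R^2:=2e^2c_2/c_1.$$

For $k\in\mathbb Z$ let $Z_k:=\max(1,\sigma_{|k|}^{-2})$. By Proposition 5.2, every moment of $Z_k$ is bounded uniformly in $k$. Distinguishing whether or not $\|g\|_{\mathcal G_{|k|}}\le R\|g\|$, we obtain

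$$\|g\|^2\le Z_k\|\mathcal Dg\|^2+R^{-2}\|g\|^2_{\mathcal G_{|k|}},\qquad g\in\mathcal G_{|k|}.\tag{5.1}$$

The weight defining $\mathcal G_{|k|}$ is even. Thus (5.1) extends to complex $g$ by adding the inequalities for the real and imaginary parts.

Define

$$Z(\xi):=\sup_{k\in\mathbb Z}Z_k\langle\xi-k\rangle^{-2},\qquad V(\xi):=\frac1{\langle\xi\rangle^2Z(\xi)}.$$

Bounding the supremum by a sum shows that $\sup_\xi\|Z(\xi)\|_m<\infty$. Moreover,

$$Z(\xi)\le Z(\theta)\langle\xi-\theta\rangle^2,\qquad V(\xi)\le V(\theta)\langle\xi-\theta\rangle^4\qquad(\xi,\theta\in\mathbb R).\tag{5.2}$$

In particular, $Z$ is almost surely finite and continuous. It depends only on the paths $B_{ij}$ on $I_i'+K_j'\subset I_i+K_j$.

Let $\mu\in M_K$ and $\theta\in\mathbb R$. Put $\varphi_\theta(v):=\varphi(v)e^{-\mathrm i\theta v}$ and $g_\theta:=\mu*\varphi_\theta$. For $k=\lfloor\theta\rfloor$ we have $Z_k\le4Z(\theta)$ and $w(|\xi|-|k|)\le e^2w(\xi-\theta)$. Hence (5.1) gives

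$$\int|\hat\mu(\xi)|^2|\hat\varphi(\xi-\theta)|^2\bar{\mathrm d}\xi\le4Z(\theta)\|\mathcal Dg_\theta\|^2+\frac{e^2}{R^2}\int|\hat\mu(\xi)|^2|\hat\varphi(\xi-\theta)|^2w(\xi-\theta)\,\bar{\mathrm d}\xi.$$

Multiply by $V(\theta)$ and integrate over $\theta$. The quantity $\mathcal N:=\int|\hat\mu|^2V\,\bar{\mathrm d}\xi$ is finite because $Z\ge\frac14$. By (5.2) and the choice of $R$,

$$c_1\mathcal N\le4\int\langle\theta\rangle^{-2}\|\mathcal Dg_\theta\|^2\,\mathrm d\theta+\frac{c_1}2\,\mathcal N.$$

Finally, for $t\in I_i'$,

$$(\mathcal Dg_\theta)_i(t)=-\int_0^\eta(\mathcal B\mu)_i(t+v)\big(\varphi'(v)-\mathrm i\theta\varphi(v)\big)e^{-\mathrm i\theta v}\,\mathrm dv.$$

Plancherel's identity in $\theta$ and the inclusion $I_i'+[0,\eta]\subset I_i$ imply

$$\int\langle\theta\rangle^{-2}\|\mathcal Dg_\theta\|^2\,\mathrm d\theta\le4\pi\big(\|\varphi'\|_{L^2}^2+\|\varphi\|_{L^2}^2\big)\|\mathcal B\mu\|_I^2.$$

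Thus $\mathcal N\lesssim\|\mathcal B\mu\|_I^2$. Multiplying $Z$ by a deterministic constant gives (2.2). □

### 5.5. Proof of Corollary 2.3

For $\psi\in H^1$ the transform $\hat\psi$ is integrable, so Parseval's identity applies to $\langle\psi,\mu\rangle$. By the Cauchy–Schwarz inequality and (2.2),

$$\langle\psi,\mu\rangle^2\le\|\mathcal B\mu\|_I^2\int|\hat\psi|^2\langle\xi\rangle^2Z\,\bar{\mathrm d}\xi$$

whenever the integral is finite. This implies (2.3). It also shows that $\mathcal B\mu\mapsto\langle\psi,\mu\rangle$ is a bounded functional on a subspace of $\bigoplus_iL^2(I_i)$. Represent it by $h$ and let $\mu$ run through the point masses. □

## 6. Proofs for the empirical covariance operator

### 6.1. Proof of Theorem 3.1

Call a set elementary if it is a finite union of bounded intervals with rational end-points. We work on the almost sure event on which Theorem 2.2 and Corollary 2.3 hold for $X$, for all elementary choices of $K$ and $I$, with $(p,q)=(d,1)$ or $(1,d)$.

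(i) Suppose that $A\mu=0$ on $I$ and $|I|>\sum_j|\operatorname{supp}\mu_j|$. Choose compact elementary sets $K_j\supset\operatorname{supp}\mu_j$ and an open elementary set $I_0\subset I$ with $|K|<|I_0|$. Then (2.2) forces $\hat\mu=0$.

(ii) We may assume that $U_1\ne\emptyset$. Choose

- open elementary sets $U_j'$ with closures in $U_j$,
- a non-empty open interval $U''$ with closure in $U_1\setminus\overline{U_1'}$,
- a compact elementary set $I^*$ containing a neighbourhood of $I$,

in such a way that $|I^*|<\sum_j|U_j'|$.

Let $f\in C_c^\infty(U'')$, regarded as the first component of a weight whose other components vanish. The function $Af$ is smooth, so $-Af$ agrees on $I^*$ with an element of $H^2$. Apply Corollary 2.3 with $p=1$, $q=d$, the compact set $I^*$ and the open sets $U_j'$. It provides $h_j\in L^2(U_j')$ with $A(f+h)=0$ on $I^*$.

Linearly independent choices of $f$ give linearly independent functions $f+h$, because $h_1$ vanishes on $U''$. Take any finite number of them and convolve them with a sufficiently narrow mollifier. They remain independent, they belong to $\prod_jC_c^\infty(U_j)$, and their images under $A$ vanish on $I$.

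The last assertion of the theorem follows because $Q_T\mu=0$ is equivalent to $A\mu=0$ on $[0,T]$. □

### 6.2. Proof of Theorem 3.2

The bound $\mathbb E[J_T(\psi)]\ge J_a(\psi)$ holds because the expectation of a supremum dominates the supremum of the expectations. We prove the other bounds in three steps.

*Step 1: a multiplier bound uniform in $T$.* Put $n:=\lfloor T/T_0\rfloor$. For $0\le l<n$, let $Z^{(l)}$ be the function from Theorem 2.2 for the process $X(lT_0+\cdot)$, the sets $K$ and the interval $(0,T_0)$. By stationarity these functions have the same law.

Apply (2.3) to $(T/n)\psi$ on each of the $n$ blocks, add the inequalities and divide by $T$. Almost surely, for all $\psi\in H^1$,

$$J_T(\psi)\le\int|\hat\psi|^2\langle\xi\rangle^2\,\bar Z\,\bar{\mathrm d}\xi,\qquad\bar Z:=\frac T{n^2}\sum_{l<n}Z^{(l)}.\tag{6.1}$$

Since $T/n\le2T_0$, every moment of $\bar Z(\xi)$ is bounded uniformly in $\xi$ and $T$. Minkowski's inequality gives $\|J_T(\psi)\|_m\lesssim\|\psi\|^2_{H^1}$. Only the values of $\psi$ on $K$ enter $J_T(\psi)$, so (3.2) yields

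$$\|J_T(\psi)\|_m\lesssim J_a(\psi).\tag{6.2}$$

*Step 2: the case $\psi=Q_a\mu$ with $\mu\in M_K$.* This function is defined on all of $\mathbb R$. It lies in $H^1$, since its Fourier transform is $O(\langle\xi\rangle^{-2})$. Put

$$v:=\langle Q_a\mu,\mu\rangle=J_a(\psi),\qquad\Delta(u):=T^{-1}Q_T\mu(u)-Q_a\mu(u),\quad u\in\mathbb R.$$

Fix $\vartheta\in C_c^\infty(\mathbb R)$ with $\vartheta=1$ on $[-r,0]$. Shifting the variable in the supremum of Definition 3.1 by $\mu$ gives the identity

$$J_T(\psi)=v-\langle\Delta,\mu\rangle+J_T(\vartheta\Delta).\tag{6.3}$$

To estimate $\Delta$, let $U$ be a centred stationary process, jointly Gaussian with $A\mu$, whose spectral density is bounded by $C_0$. Let $C_U$ and $C_{A\mu}$ be the covariance operators of the two processes on $L^2([0,T])$. By Wick's formula, the variance of $\int_0^TU(t)A\mu(t)\,\mathrm dt$ equals $\|\Theta\|^2+\langle\Theta,\Theta^{\top}\rangle$, where

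$$\Theta:=\int_0^TU(t)\otimes A\mu(t)\,\mathrm dt\in L^2(\mathbb P)\otimes L^2(\mathbb P).$$

Therefore

$$\operatorname{Var}\Big(\int_0^TU(t)A\mu(t)\,\mathrm dt\Big)\le2\|\Theta\|^2=2\operatorname{tr}(C_UC_{A\mu})\le2C_0Tv.$$

Apply this to $U=X_j(\cdot+u)$ and to $U=(X_j(\cdot+u+h)-X_j(\cdot+u))/h$. Their spectral densities are bounded uniformly in $u$ and $h$. Hence

$$\mathbb E|\Delta(u)|^2\lesssim v/T,\qquad\mathbb E|\Delta(u+h)-\Delta(u)|^2\lesssim h^2v/T.$$

Plancherel's identity for the difference quotients of $\vartheta\Delta$ and Fatou's lemma give

$$\mathbb E\|\vartheta\Delta\|^2_{H^1}\lesssim v/T.$$

For each $\xi$, the components of $\widehat{\vartheta\Delta}(\xi)$ belong to the second Wiener chaos, where all moments are equivalent. Inequality (6.1) holds for all functions simultaneously, so it applies to the random function $\vartheta\Delta$. By the inequalities of Minkowski and Hölder,

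$$\|J_T(\vartheta\Delta)\|_m\le\int\langle\xi\rangle^2\,\|\widehat{\vartheta\Delta}(\xi)\|_{4m}^2\,\|\bar Z(\xi)\|_{2m}\,\bar{\mathrm d}\xi\lesssim\mathbb E\|\vartheta\Delta\|^2_{H^1}\lesssim\frac vT.$$

The variable $\langle\Delta,\mu\rangle$ is centred and also lies in the second chaos. By (2.1),

$$\|\langle\Delta,\mu\rangle\|_m^2\lesssim\|\mu\|^2_{H^{-1}}\,\mathbb E\|\vartheta\Delta\|^2_{H^1}\lesssim v^2/T.$$

Inserting these two estimates into (6.3) proves the assertions for $\psi=Q_a\mu$.

*Step 3: general $\psi$.* The number $J_a(\psi)^{1/2}$ is the norm of the functional $\langle\psi,\cdot\rangle$ on $M_K$, equipped with the inner product given by $Q_a$. By the Riesz theorem in the completion, there are $\mu_k\in M_K$ with $J_a(\psi-Q_a\mu_k)\to0$. Since $J_T^{1/2}$ satisfies the triangle inequality, (6.2) gives $J_T(Q_a\mu_k)^{1/2}\to J_T(\psi)^{1/2}$ in $L^{2m}(\mathbb P)$. The bounds pass to the limit. □

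### 6.3. Proof of Theorem 3.3

For $x\in C([-r,r])$ define

$$H_x\mu(u'):=\int_{-r}^0x(r+u'+u)\,\mathrm d\mu(u),\qquad u'\in[-r,0].$$

Then $H_X\mu=A\mu(r+\cdot)$, and the integral kernel of $H_x$ is symmetric.

Let $k(t):=\int_0^1e^{\lambda t}\mathrm d\lambda$. We have $H_k=\mathcal S\mathcal S^*$, where

$$\mathcal S\phi:=\int_0^1\phi(\lambda)e_\lambda\,\mathrm d\lambda\quad(\phi\in L^2([0,1])),\qquad\mathcal S^*\mu(\lambda):=\langle e_\lambda,\mu\rangle.$$

The map $\mathcal S^*$ is injective by uniqueness of Laplace transforms.

By Lemma 2.1, $k$ lies in the Cameron–Martin space of $X$ on $[-r,r]$. Hence $X=X^0+\gamma k$, where $\gamma$ is a non-degenerate normal variable independent of $X^0$.

*Injectivity.* The paths $x$ for which $H_x$ has a non-trivial kernel form a Borel set. Indeed, this set is the union over $n$ of

$$\{x:H_x\mu=0\text{ for some }\mu\text{ with }\|\mu\|_{\mathrm{TV}}\le n,\ \|\mathcal S^*\mu\|_{L^2}\ge1\},$$

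and these sets are closed by weak* compactness.

Fix $x$, and suppose that $H_{x+z_ik}\,\mu_i=0$ with $\mu_i\neq0$, $i=1,2$, and $z_1\ne z_2$. By symmetry,

$$-z_1\langle\mathcal S^*\mu_1,\mathcal S^*\mu_2\rangle=\langle H_x\mu_1,\mu_2\rangle=\langle H_x\mu_2,\mu_1\rangle=-z_2\langle\mathcal S^*\mu_1,\mathcal S^*\mu_2\rangle.$$

So $\mathcal S^*\mu_1$ and $\mathcal S^*\mu_2$ are orthogonal non-zero elements of the separable space $L^2([0,1])$. It follows that $H_{x+zk}$ is injective for all but countably many $z\in\mathbb R$. Conditioning on $X^0$ shows that $H_X$, and hence $Q_r$, is almost surely injective.

*Infinite mean.* Regard $H_x$ as an operator on $L^2([-r,0])$ and put

$$\Psi(x):=\int_0^1\|H_x^{-1}e_\lambda\|_{L^2}^2\,\mathrm d\lambda.$$

The integrand is taken to be infinite if $H_x$ is not injective or if $e_\lambda$ is outside its range. By (3.1) and the first part, $r\Psi(X)=\int_0^1J_r(e_\lambda)\,\mathrm d\lambda$ almost surely.

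Suppose that $\mathbb E[\Psi(X)]<\infty$. Conditioning on $X^0$, we find a path $x$ such that $\Psi(x)<\infty$ and $z\mapsto\Psi(x+zk)$ is locally integrable on $\mathbb R$.

The operator $P:=H_x^{-1}\mathcal S$ is non-zero, and its squared Hilbert–Schmidt norm is $\Psi(x)$. Thus $\mathcal S^*P=P^*H_xP$ is compact and symmetric. It is non-zero because $\mathcal S^*$ is injective. Choose a unit eigenvector $\phi$ with eigenvalue $\beta\ne0$. Then $P\phi\neq0$ and

$$H_{x+zk}P\phi=(1+z\beta)\,\mathcal S\phi.$$

Wherever $\Psi(x+zk)$ is finite, this gives

$$\Psi(x+zk)\ge\|H_{x+zk}^{-1}\mathcal S\phi\|_{L^2}^2=\frac{\|P\phi\|_{L^2}^2}{(1+z\beta)^2}.$$

The right-hand side is not integrable near $z=-1/\beta$, a contradiction. □

## 7. Proof of the risk bounds

*Proof of Theorem 4.1.* Take a compactly supported orthonormal wavelet basis on $[-r,0]$ of regularity greater than $\max(s,1)$ (Cohen *et al.* 1993). Using it in each coordinate gives a basis $(\psi_\lambda)$ of $L^2([-r,0])^d$. We write $|\lambda|$ for the level and use the following standard properties:

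- Level $j$ contains of the order of $2^j$ functions.
- $\|\psi_\lambda\|_{W^{1,2}([-r,0])}\lesssim2^{|\lambda|}$ and $\|\psi_\lambda\|_{H^{-1}}\lesssim2^{-|\lambda|}$.
- Truncation at level $N$ has $L^2$-error $O(2^{-Ns})$, uniformly on $G$.

(i) Let $K_j=[-r,0]$, and let $h_\lambda$ be the minimizer in (3.1) for an $H^1$-extension of $\psi_\lambda$. It is a measurable function of $X$, being the limit of the minimizers under finitely many of the constraints. By Theorem 3.2 and (3.2), it exists almost surely and

$$\mathbb E\|h_\lambda\|_{L^2}^2\lesssim4^{|\lambda|}/T.$$

Conditionally on $X$,

$$\hat\beta_\lambda:=\int_0^Th_\lambda\,\mathrm dY=\langle g,\psi_\lambda\rangle+\varepsilon\int_0^Th_\lambda\,\mathrm d\tilde W.$$

Hence $\hat g:=\sum_{|\lambda|\le N}\hat\beta_\lambda\psi_\lambda$ has squared risk $O(\varepsilon^2T^{-1}2^{3N}+2^{-2Ns})$. The choice $2^{N(2s+3)}\sim T/\varepsilon^2$ proves the upper bound.

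For the lower bound, keep this $N$ and consider the functions

$$c\,2^{-N(s+1/2)}\sum_{|\lambda|=N}\pm\psi_\lambda.$$

They lie in $G$ if $c$ is small. If two of them differ in one sign only, their difference $f$ gives the Kullback–Leibler divergence

$$\frac T{2\varepsilon^2}\langle Q_af,f\rangle\lesssim c^2\,T\varepsilon^{-2}\,2^{-N(2s+3)}\lesssim c^2,$$

by (2.1). Assouad's lemma (Tsybakov 2009, Section 2.7) bounds the squared risk from below by a multiple of $2^{-2Ns}$.

(ii) By Theorem 3.3, the operator $A:L^2([-r,0])\to L^2([0,r])$ is almost surely injective. Its adjoint therefore has dense range. Fix $N$ and $\delta>0$. For $|\lambda|\le N$, let $h_\lambda$ be the first element of a fixed dense sequence in $L^2([0,r])$ with $\|A^*h_\lambda-\psi_\lambda\|_{L^2}\le\delta$.

Form $\hat g$ as in (i) and project it onto an $L^2$-ball containing $G$. Uniformly in $g\in G$, the squared loss is at most a constant times

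$$\min\Big\{1,\ 2^{-2Ns}+2^N\delta^2+\varepsilon^2\sum_{|\lambda|\le N}\Big(\int_0^rh_\lambda\,\mathrm d\tilde W\Big)^2\Big\}.$$

Take expectations and let $\varepsilon\to0$, using dominated convergence. Then let $\delta\to0$ and finally $N\to\infty$.

(iii) It suffices to treat $\varepsilon=0$, because noise can be added to the observations. The embedding of $W^{s+1,2}([-r,0])^d$ into $W^{s,2}([-r,0])^d$ is Hilbert–Schmidt. Hence there is a centred Gaussian measure $\Pi$ on the second space whose Cameron–Martin space is the first. It gives positive mass to $G$. We use the prior $\Pi(\cdot\mid G)$.

By Theorem 3.1(ii), for almost every path of $X$ there is a smooth $f\ne0$ with $Af=0$ on $[0,T]$. Fix such a path. Under $\Pi$ we can write $g=g^0+\gamma f$, with $\gamma$ normal and independent of $g^0$. The observation $Ag=Ag^0$ is a function of $g^0$.

Under $\Pi(\cdot\mid G)$, the conditional law of $\gamma$ given $g^0$ is almost surely a normal law restricted to an interval of positive length. The Bayes risk given the path is therefore at least

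$$\|f\|_{L^2}^2\,\mathbb E[\operatorname{Var}(\gamma\mid g^0)]>0.$$

Since the conditional Bayes risk is positive for almost every path, the overall Bayes risk is positive. It is a lower bound for $\mathcal R(T,0)^2$. □

## Appendix

### A.1. Gaussian measures

We use the following facts; see Bogachev (1998).

- Equivalent Gaussian measures have the same Cameron–Martin space. For Brownian motion with a standard normal starting value on a compact interval, this space is $W^{1,2}$.
- If $k\neq0$ lies in the Cameron–Martin space of a centred Gaussian vector $X$, then $X=X^0+\gamma k$, with $\gamma$ non-degenerate normal and independent of $X^0$.
- On a fixed Wiener chaos, all $L^m$-norms with $1\le m<\infty$ are equivalent.

If $N\neq0$ is a centred Gaussian vector in a Hilbert space, then $\|N\|^2/\mathbb E\|N\|^2$ is a convex combination of $\chi_1^2$-variables. Jensen's inequality gives $\mathbb E\exp(\|N\|^2/(4\mathbb E\|N\|^2))\le\sqrt2$, and hence

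$$\mathbb P\big(\|N\|^2>\ell^2\,\mathbb E\|N\|^2\big)\le\sqrt2\,e^{-\ell^2/4}.\tag{A.1}$$

### A.2. The geometric Brascamp–Lieb inequality

**Lemma A.1.** *Let $\nu$ be a finite measure on the unit sphere of $\mathbb R^D$ with $\int\langle x,v\rangle^2\mathrm d\nu(v)=|x|^2$ for all $x$. For every positive continuous function $f$ on $[-2,2]$,*

$$\int_{|x|\le2}\exp\Big(\int\log f(\langle x,v\rangle)\,\mathrm d\nu(v)\Big)\mathrm dx\le\Big(\int_{-2}^2f(t)\,\mathrm dt\Big)^D.$$

*Proof.* For finitely supported $\nu$ this is the inequality of Ball (1989), applied to the extension of $f$ by zero. The continuous version is due to Barthe (2004). In the form stated here it follows by approximation.

Partition the sphere into finitely many cells of small diameter. By Carathéodory's theorem, the restriction of $\nu$ to a cell can be replaced by a finitely supported measure on the closure of the cell with the same mass and the same second moments. As the diameters tend to zero, the inner integral converges uniformly on $\{|x|\le2\}$. □
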